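# A complete criterion for identifying time-dependent treatment effects from studies with partial follow-up in discrete causal graphical models

Claude

*Autonomous unpublished manuscript*

## Abstract

When time-dependent adjustment sets omit past variables, each step of a sequential regression can be fitted on different individuals. We ask when the effect of a long treatment can be identified from studies that each record only part of the history. We consider causal directed acyclic graphs with hidden variables, and models with positive probabilities on finite state spaces of unrestricted size. Studies may be observational or experimental, and share specified mechanisms with the target population. We prove that the effect is a smooth function of the study distributions if and only if the nodes relevant to the outcome can be partitioned into blocks, each of which can be read from a single study. Sufficiency follows known arguments. Necessity is new, and applies to every formula obtainable by do-calculus. Deciding this criterion is NP-complete in general. For studies that record intervals of follow-up, and for any two studies, it is necessary for identification by any means and can be checked in polynomial time. Finally, whenever complete observational follow-up identifies the effect, the graph determines a unique least schedule of observational cohorts that also does so.

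## 1 Introduction

Estimating the effect of a treatment sustained over many years usually requires following the same individuals for all of those years. The g-formula [1] conditions on the accumulated history of treatments and covariates, and so do the time-dependent adjustment sets compared by Rotnitzky and Smucler [2]. Adenyo et al. [3] proposed adjustment sets from which past variables can be dropped, with the aim of reducing variance. Their definition has a second consequence. Each regression involves only two consecutive adjustment sets and one treatment, so the regressions can be fitted in separate, shorter studies. It is then natural to ask how much of the past can be dropped, by adjustment or by any other method.

This is a question of identification from several distributions. Complete criteria are known when all studies record the same variables: for one observational study [4, 5, 6], for arbitrary experiments [7, 8], and for heterogeneous populations [9]. Lee and Shpitser [10] extended completeness to studies whose recorded sets are closed under taking observed ancestors. A cohort that is recruited late generally violates this condition, because it misses the causes of what it records.

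For arbitrary recorded sets, Lee and Bareinboim [11] gave a sufficient condition, based on piecing together factors that are identified in individual studies. Tikka et al. [12] search over do-calculus derivations. Neither work shows that failure implies non-identifiability, and Kivva et al. [13] recently showed that do-calculus is incomplete for the most general identification problem. Surrogate methods for long-term effects [14, 15] rely on specific sufficient assumptions. Jahn et al. [16] study a different question, namely how much of a time series graph must be inspected to decide identifiability from the full observed distribution.

In this paper, we prove the missing converse. We work with positive distributions on finite state spaces, and require identification for all sizes of these spaces. Our results are as follows.

1. For an arbitrary collection of studies, a partition criterion in the spirit of [11] is necessary and sufficient for the effect to be a smooth function of the study distributions (Theorem 4.3). When it fails, no do-calculus derivation exists. Deciding it is NP-complete (Proposition 4.5).
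2. For nested designs, which include all studies recording intervals of follow-up, and for any two studies, the criterion is necessary and sufficient for identifiability itself. It can then be checked in polynomial time (Theorem 4.4).
3. If complete observational follow-up identifies the effect, there is a unique least schedule of observational cohorts that identifies it (Theorem 4.6).

All the converse statements come from a single family of models (Lemma 4.2).

Section 2 introduces the setting, and Section 3 presents the criterion and an algorithm. Section 4 contains the results and three illustrations. Section 5 discusses limitations. Proofs are given in the Appendix.

## 2 Background

Let $\mathcal G$ be a directed acyclic graph (DAG) on a finite set $V$ of variables, some of which may never be measured. A node counts as its own ancestor. Each variable $v$ has a finite state space and a strictly positive *mechanism* $p_v(x_v\mid x_{pa(v)})$, and the law of the target population is $\prod_v p_v$.

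Let $A=\{A_0,\dots,A_T\}\subset V$ be the treatments and $Y\subseteq V\setminus A$ a nonempty set of outcomes. Let $D$ be the set of nodes outside $A$ that have a directed path to $Y$ avoiding $A$. Thus $Y\subseteq D$, and every parent of a node of $D$ lies in $D\cup A$. The *effect* is the collection of probabilities

$$
\theta_a(y)=P(Y^a=y)=\sum_{x_{D\setminus Y}}\ \prod_{v\in D}p_v(x_v\mid x_{pa(v)})\Big|_{x_A=a,\ x_Y=y}. \tag{1}
$$

A *study* $s$ is specified by three objects:

- the set $W_s\subseteq V$ of variables that it records;
- the set $\Delta_s\subseteq V$ of variables whose mechanisms may differ from those of the target population;
- a DAG $\mathcal G_s$, obtained from $\mathcal G$ by deleting some, possibly none, of the edges into $\Delta_s$.

In the study population, a variable $v\notin\Delta_s$ has mechanism $p_v$. A variable $v\in\Delta_s$ has an arbitrary positive mechanism $q_{s,v}$ given its parents in $\mathcal G_s$. The study supplies its *table* $P_s$, the marginal law of $W_s$ in that population. A *design* is a finite collection of studies.

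An observational study of the target population has $\Delta_s=\emptyset$. In an experiment on $B\subseteq W_s$, we take $\Delta_s=B$ and delete all edges into $B$. Its table then contains $P(W_s\setminus B\mid do(B=b))$ for every $b$. Covariate-dependent randomization, local treatment policies and cohort effects are expressed in the same way.

**Definition 1.** The effect is *identifiable* from a design if any two models that have the same state spaces and the same tables have the same effect. It is *smoothly identifiable* if, for every choice of state spaces, it equals a function of the tables that is infinitely differentiable on an open set containing all attainable tables. It *has a formula* if, for every choice of state spaces, it equals an expression built from entries of the tables by finitely many sums, products and quotients.

Such expressions are smooth on positive arrays. A formula therefore implies smooth identifiability, which implies identifiability. A successful derivation by do-calculus and the usual rules of probability ends in a formula.

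The adjustment sets of Adenyo et al. [3] give formulas of the form

$$
\mathbb E\big(\mathbb E[\cdots\mathbb E\{\mathbb E(Y\mid A_T=a_T,Z_T)\mid A_{T-1}=a_{T-1},Z_{T-1}\}\cdots\mid A_0=a_0,Z_0]\big), \tag{2}
$$

where the sets $Z_t$ need not increase with $t$, and any past treatments in them are held fixed. Expression (2) uses only the tables of the sets $Z_t\cup\{A_t\}\cup Z_{t+1}$, with $Z_{T+1}=Y$.

**Example 1 (Part 1).** Consider the following graph, discussed in [2] and [3]:

$$
A_0\to R\to Q\to Y,\qquad H\to R,\qquad H\to A_1\to Y .
$$

Adenyo et al. select $Z_0=\{H\}$ and $Z_1=\{Q\}$. One study of $(H,A_0,Q)$ and another of $(Q,A_1,Y)$ suffice to evaluate (2). No individual has to be observed at both treatment times.

## 3 Proposal

### 3.1 Blocks and readable blocks

An edge is a *link* of study $s$ if its tail is not in $W_s$. Connectedness through links ignores their direction.

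**Definition 2.** The *blocks* of $s$ are the connected components of the graph whose nodes are $D$ and whose edges are the links of $\mathcal G$ between nodes of $D$. A block $C$ is *readable* in $s$ if the following conditions hold.

- **(R1)** $C\cap\Delta_s=\emptyset$.
- **(R2)** Every outcome in $C$, and every treatment that is a parent of a node of $C$, belongs to $W_s$.
- **(R3)** There is no *hedge* for $C$. A hedge is a set $F\supsetneq C$ that is connected by links of $\mathcal G_s$ between its members, and in which every node has a directed path of $\mathcal G_s$ to $C$ that stays inside $F$.

Condition (R3) is the hedge condition of Shpitser and Pearl [5], written on a DAG that displays the unrecorded variables. It holds automatically if no link joins $C$ to a node outside $C$.

A block $C$ satisfying (R1) and (R2) has two properties that we use repeatedly.

- **(P1)** $C$ contains every unrecorded parent of its members, and every child in $D$ of its unrecorded members.
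- **(P2)** Every member of $C$ is an ancestor in $\mathcal G_s$ of a recorded member of $C$.

Property (P1) follows from the definition of a block and (R2). For (P2), an unrecorded member is not an outcome, so it has a child in $D$. That child is in $C$, and the edge belongs to $\mathcal G_s$ by (R1). We repeat until a recorded member is reached.

The *factor* of a readable block is

$$
\phi_s[C]=\sum_{x_{C\setminus W_s}}\ \prod_{v\in C}p_v(x_v\mid x_{pa(v)}).
$$

We say that the design satisfies the **partition criterion** if $D$ is a disjoint union of blocks, each readable in some study. Several of these blocks may come from the same study.

### 3.2 Construction of an identification formula

Algorithm 1 finds the readable blocks and their factors. Step 2 is the procedure of Tian and Pearl [4], applied within one study.

**Algorithm 1.**

1. Compute $D$ and the blocks of each study. Discard the blocks that violate (R1) or (R2).
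2. For each remaining block $C$ of a study $s$, set $F=V$ and $\phi_s[F]=P_s$. Alternate the following steps until $F$ no longer changes.
   - (a) Let $F'$ be the set of ancestors of $C$ in the subgraph of $\mathcal G_s$ induced by $F$. Compute $\phi_s[F']$ by summing $\phi_s[F]$ over the recorded variables of $F\setminus F'$. Replace $F$ by $F'$.
   - (b) Let $F'$ be the component of $F$ that contains $C$ under the links of $\mathcal G_s$. List $F$ in topological order as $v_1,\dots,v_k$, and put $F_j=\{v_1,\dots,v_j\}$. Compute each $\phi_s[F_j]$ by summation as in (a), and set $\phi_s[F']=\prod_{j:\,v_j\in F'}\phi_s[F_j]/\phi_s[F_{j-1}]$. Replace $F$ by $F'$.

   Keep $C$ if the final set $F$ equals $C$.
3. Look for kept blocks $C_1,\dots,C_m$, from studies $s_1,\dots,s_m$, that partition $D$. If they exist, put $E=\bigcup_i(C_i\cap W_{s_i})$ and return

$$
\theta_a(y)=\sum_{x_{E\setminus Y}}\ \prod_{i=1}^m\phi_{s_i}[C_i]\,\Big|_{x_A=a,\ x_Y=y}. \tag{3}
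$$

The expression computed for a factor may display variables on which its value does not depend. These can be fixed arbitrarily. Statements about running time refer to the operations on the graph, not to the numerical evaluation of (3).

**Example 1 (Part 2).** Here $D=\{H,R,Q,Y\}$. Take three observational studies recording $\{A_0,R\}$, $\{R,Q\}$ and $\{Q,A_1,Y\}$. The blocks of the first study are $\{H,R\}$ and $\{Q,Y\}$, and only $\{H,R\}$ is readable. The only readable blocks of the other two studies are $\{Q\}$ and $\{Y\}$, respectively. These three blocks partition $D$, and (3) becomes

$$
\theta_a(y)=\sum_{r,q}P(r\mid a_0)\,P(q\mid r)\,P(y\mid q,a_1).
$$

## 4 Completeness of the criterion

Our first lemma shows that the algorithm is sound. Apart from notation, it follows the arguments of [4] and [11].

**Lemma 4.1** (Readable blocks can be combined). *Steps 1 and 2 of Algorithm 1 keep exactly the readable blocks, run in polynomial time, and give a formula for each factor. If the partition criterion holds, then (3) holds in every model.*

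The second lemma constructs models in which the studies reveal nothing beyond their readable blocks. For $\alpha\in\mathbb R^D$ and $S\subseteq D$, write $\alpha^S=\prod_{v\in S}\alpha_v$.

**Lemma 4.2** (Only readable blocks are visible). *For every design, there are state spaces, a treatment value $a$, a function $\sigma$ of the outcomes, and a family of positive models indexed by $\alpha$ in a neighbourhood of $0\in\mathbb R^D$, such that:*

1. *$\mathbb E\{\sigma(Y^a)\}=\alpha^D$;*
2. *every entry of every table $P_s$ is a polynomial in the monomials $\alpha^C$, where $C$ ranges over the blocks readable in $s$.*

The construction uses parities of binary variables, as earlier counterexamples to identifiability do [5, 8]. What is new is that it conceals all unreadable blocks of all studies at once, while leaving a free multiplier on each mechanism of $D$. It turns the causal question into one about monomials: can $\alpha^D$ be recovered from the $\alpha^C$? Combining the two lemmas gives our first main result.

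**Theorem 4.3.** *For any DAG and any design as in Section 2, the following statements are equivalent.*

1. *The partition criterion holds.*
2. *The effect has a formula.*
3. *The effect is smoothly identifiable.*

Thus, when the criterion fails, every method that produces sums, products and quotients fails as well. For the designs that arise from partial follow-up, the requirement of smoothness can be removed.

**Definition 3.** A design is *nested* if its studies can be ordered so that, whenever $s$ precedes $s'$, no variable recorded in $s'$ is both unrecorded in $s$ and an ancestor of $W_s$ in $\mathcal G_s$.

To see that this covers partial follow-up, let $O\subseteq V$ be the measurable variables. Assign each of them a *visit* in $\{0,\dots,K\}$, so that no variable of $O$ is an ancestor of one with an earlier visit. Suppose that each study records exactly the variables of $O$ whose visits lie in some interval. An unrecorded ancestor is then either outside $O$ or earlier than the start of the study. Ordering the studies by their first visit shows that the design is nested, whatever the sets $\Delta_s$ are.

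The design remains nested if a fixed subset of $O$, such as baseline characteristics or treatments, is also recorded retrospectively in every study. Designs in which all studies record the same variables are nested too, as are those in which each study records all its measurable ancestors.

**Theorem 4.4.** *Suppose that the design is nested, or that it has at most two studies. Then the effect is identifiable if and only if the partition criterion holds, and this can be decided in polynomial time. For a nested design, the criterion holds if and only if every node of $D$ belongs to a readable block. The maximal readable blocks then form the required partition.*

Example 3 below shows that the equivalence can fail for three studies that are not nested. The general problem is also computationally harder.

**Proposition 4.5.** *Deciding whether the effect has a formula is NP-complete. It remains so with one treatment, one outcome and only observational studies.*

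### 4.1 Least schedule of follow-up

Keep the visits introduced above. The *cohort* $[l,r]$ is the observational study, with $\Delta_s=\emptyset$, that records the variables of $O$ from visit $l$ to visit $r$. An empty interval records nothing.

Suppose that the cohort $[0,K]$ identifies the effect. For $r\in\{0,\dots,K\}$, define

$$
\ell(r)=\max\big\{\,l\in\{0,\dots,K+1\}:\ \text{the two cohorts }[0,r-1]\text{ and }[l,K]\text{ identify the effect}\,\big\}.
$$

By Theorem 4.4, these numbers can be computed from the graph in time polynomial in $|V|$ and $K$.

**Theorem 4.6.** *Suppose that the cohort $[0,K]$ identifies the effect. A collection of cohorts identifies the effect if and only if, for every $r$ with $\ell(r)\le r$, one of its cohorts contains the interval $[\ell(r),r]$.*

The maximal intervals among the $[\ell(r),r]$ therefore form a least schedule. It identifies the effect, and each of its cohorts is contained in a cohort of every other identifying schedule. In particular, longer follow-up in one period cannot compensate for shorter follow-up in another. Some cohort must span at least $1+\max_r\{r-\ell(r)\}$ visits, and no cohort needs to span more.

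### 4.2 Illustrations

**Example 1 (Part 3).** Give each variable its own visit, in the order $H,A_0,R,Q,A_1,Y$, and label the visits by these variables. Algorithm 1 gives

$$
\ell(H)=\ell(A_0)=\ell(R)=A_0,\qquad \ell(Q)=R,\qquad \ell(A_1)=\ell(Y)=Q .
$$

The three cohorts of Part 2 are thus the least schedule. For instance, the last cohort cannot start at $A_1$. The block containing $Y$ would then be all of $D$, which has the unrecorded treatment $A_0$ as a parent.

**Example 2.** Short follow-up may suffice when no adjustment set exists. Let $T\ge1$, and consider the edges

$$
A_t\to M_t,\qquad M_{t-1}\to M_t,\qquad M_T\to Y,\qquad U\to A_t,\qquad U\to Y,
$$

where $U$ is never measured. The pair $(A_t,M_t)$ is measured at visit $t$, and $Y$ at visit $T$. No formula of the form (2) is valid, as can be seen from a model in which only the edges $A_T\leftarrow U\to Y$ are active.

The block $\{M_t\}$ is readable in the cohort $[t-1,t]$, and $\{M_0\}$ is readable in $[0,1]$. The block $\{U,Y\}$ is readable in $[T-1,T]$: no link touches $M_T$, so a hedge could neither contain $M_T$ nor reach $Y$ through it. Cohorts of two visits therefore suffice for every $T$. Explicitly,

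$$
\theta_a(y)=\sum_{m_0,\dots,m_T}P(m_0\mid a_0)\prod_{t=1}^TP(m_t\mid m_{t-1},a_t)
\sum_{a',m'}P(A_T=a',M_{T-1}=m')\,P(y\mid A_T=a',M_{T-1}=m',m_T).
$$

Now add a second unmeasured variable whose children are $M_0,\dots,M_T$. Complete follow-up still identifies the effect. However, all the $M_t$ now lie in one block. By (R2) and (P2), this block is readable only in a cohort that includes both visit $0$ and visit $T$. By Theorem 4.4, no collection of shorter cohorts identifies the effect.

**Example 3.** Consider $A\to X_1\to X_2\to Y$, with observational studies of $\{A,X_2\}$, $\{X_1,X_2\}$ and $\{X_1,Y\}$. The readable blocks are $\{X_1,X_2\}$, $\{X_2\}$ and $\{X_2,Y\}$. They do not partition $D$, so the effect is not smoothly identifiable.

Let $N_1,N_2,N_3$ be the three transition matrices. The studies give $N_1N_2$, $N_2$ and $N_2N_3$. With $N_2^+$ the Moore–Penrose inverse, the effect is

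$$
N_1N_2N_3=(N_1N_2)\,N_2^+\,(N_2N_3),
$$

so it is identifiable. This is an instance of the incompleteness of do-calculus established in [13]. Matrix inversion is also familiar from identification with proxies [17].

## 5 Conclusion

We have characterized when studies that record different variables identify a causal effect by a smooth function of their tables. For intervals of follow-up, and for any two studies, the same criterion characterizes identifiability without qualification. It also shows how far the omission of past variables proposed in [3] can be taken. Whatever method is used, some observational cohort must cover each interval $[\ell(r),r]$.

These results can be used before data are collected, to plan overlapping cohorts or to decide whether existing short studies can answer a long-term question. When the criterion holds, inserting empirical tables from independent samples in (3) gives an estimator to which the delta method applies. Allocating participants efficiently across cohorts is a natural next problem.

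There are three limitations. First, Definition 1 requires identification for all positive models on all finite state spaces. Our counterexamples use variables, including treatments, that may have many levels. We make no claim of necessity for prescribed cardinalities, for generic parameters or under parametric assumptions. Second, we have not modelled selection, such as survival until recruitment into a late cohort. Third, for three or more studies that are not nested, we have not characterized identification by functions that fail to be smooth.

## Appendix

### Proof of Lemma 4.1

Fix a study $s$, and let $f_v$ be the mechanism of $v$ in its population. Parents and links refer to $\mathcal G_s$. Call $F\subseteq V$ *closed* if it contains every unrecorded parent of its members. For a closed set $F$, put

$$
\phi_s[F]=\sum_{x_{F\setminus W_s}}\prod_{v\in F}f_v .
$$

This is a positive function of $x_{W_s}$, with $\phi_s[V]=P_s$ and $\phi_s[\emptyset]=1$. By (R1), it agrees with the factor when $F$ is a readable block.

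Suppose that $F$ is closed and that $F'\subseteq F$ contains every parent in $F$ of its members. Then $F'$ is closed. Summing $\prod_{v\in F}f_v$ over $F\setminus F'$ in reverse topological order leaves $\prod_{v\in F'}f_v$. This justifies Step 2(a), and also the computation of $\phi_s[F_j]$ in Step 2(b).

Next let $F'$ be a component of a closed set $F$ under links. Then $F'$ is closed. No unrecorded variable occurs both in a mechanism of $F'$ and in a mechanism of $F\setminus F'$. Hence

$$
\phi_s[F_j]=\phi_s[F_j\cap F']\,\phi_s[F_j\setminus F'] .
$$

For $v_j\in F'$, it follows that

$$
\frac{\phi_s[F_j]}{\phi_s[F_{j-1}]}=\frac{\phi_s[F_j\cap F']}{\phi_s[F_{j-1}\cap F']}.
$$

The product of these ratios telescopes to $\phi_s[F']$, which justifies Step 2(b).

By (R1), the block $C$ is connected by links of $\mathcal G_s$. Both steps retain $C$ and every hedge for $C$. The set $F$ can shrink at most $|V|$ times, and its final value is either $C$ or a hedge. Thus $C$ is kept exactly when (R3) holds, and the running time is polynomial.

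Finally, suppose that $C_1,\dots,C_m$ partition $D$. By (R2), the set $C_i\setminus W_{s_i}$ contains no outcome. By (P1), its variables occur in no mechanism of $D\setminus C_i$. The sums over these sets in (1) can therefore be carried out separately within each block, which gives (3). ∎

### Proof of Lemma 4.2

Every variable will be a vector of *signs*, each taking values in $\{-1,1\}$. Mechanisms are written as densities with respect to the uniform distribution, and integrals are uniform averages. A product of signs integrates to zero whenever one of the integrated signs occurs in it an odd number of times.

**Step 1: the signs.** We introduce several separate families of signs. A sign attached to an edge is a coordinate of the variable at its tail.

*The main family.* Attach a sign $\xi_e$ to each edge $e$ of $\mathcal G$ whose head is in $D$. Give each outcome $v$ one further sign $\sigma_v$, and set $\sigma=\prod_{v\in Y}\sigma_v$. For $v\in D$, let $\mu_v$ be the product of the signs $\xi_e$ on the edges incident to $v$, multiplied by $\sigma_v$ if $v\in Y$. Then $\mu_v$ is a function of $v$ and its parents. It contains a coordinate of $v$, because $v$ is an outcome or has a child in $D$.

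*One family for each block with a hedge.* Let $g=(s,C)$ range over the pairs in which $C$ is a block of $s$ that satisfies (R1) and (R2) but not (R3). Write $C_g=C$, and choose a hedge $F_g$.

Consider the edges of $\mathcal G_s$ with both ends in $F_g$. Attach a sign $\zeta^g_e$ to each such edge $e$ that is a link of $s$ or has its tail in $F_g\setminus C_g$. For $v\in F_g$, let $\nu^g_v$ be the product of the signs $\zeta^g_e$ on the edges incident to $v$.

Each $\nu^g_v$ is a function of $v$ and its parents in $\mathcal G_s$. If $v\in F_g\setminus C_g$, it contains a coordinate of $v$, because $v$ has a child in $F_g$. Choose real constants $c^g_v$, for $v\in C_g$, such that

$$
\prod_{v\in C_g}c^g_v=-2^{|F_g\setminus C_g|}. \tag{4}
$$

A variable that has received no sign is given one that is never used.

**Step 2: the models.** Define

$$
b_v=\prod_{g:\ v\in F_g\setminus C_g}\big(1+\tfrac12\nu^g_v\big)\quad(v\in V),
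\qquad
k_v=\mu_v\prod_{g:\ v\in C_g}\big(1+c^g_v\nu^g_v\big)\quad(v\in D).
$$

The mechanisms of the target population are

$$
p_v=b_v\,(1+\alpha_vk_v)\quad(v\in D),\qquad p_v=b_v\quad(v\notin D).
$$

For $v\in\Delta_s$, let $q_{s,v}$ be the product of those factors of $b_v$ whose index $g$ belongs to study $s$. It depends only on $v$ and its parents in $\mathcal G_s$, and does not depend on $\alpha$.

The factors of $b_v$ are positive and involve separate families of signs. Each integrates to one over $x_v$, so $b_v$ and $q_{s,v}$ are positive mechanisms. The function $b_vk_v$ integrates to zero over $x_v$, because $\mu_v$ contains a coordinate of $v$ that occurs in no other factor. Hence $p_v$ is a positive mechanism for all sufficiently small $\alpha$.

**Step 3: the tables.** Fix a study $s$. Expanding the product of its mechanisms gives the density of its table as

$$
\sum_{S\subseteq D\setminus\Delta_s}\alpha^S\,I_s(S),\qquad
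I_s(S)=\int\prod_{v\in S}k_v\prod_{v\notin\Delta_s}b_v\prod_{v\in\Delta_s}q_{s,v},
$$

where the integral is over all coordinates of the unrecorded variables. The integrand is a product of one function for each family of signs. The integral therefore factorizes over the families. We show that $I_s(S)=0$ unless $S$ is a union of readable blocks.

The factor from the main family is $\int\prod_{v\in S}\mu_v$. In this product, $\xi_e$ occurs an odd number of times precisely when exactly one end of $e$ is in $S$. The factor therefore vanishes in each of the following cases:

- a link between nodes of $D$ has exactly one end in $S$;
- an unrecorded treatment has a child in $S$;
- $S$ contains an unrecorded outcome.

Otherwise $S$ is a union of blocks that satisfy (R2). These blocks also satisfy (R1), since $S\cap\Delta_s=\emptyset$.

Suppose that one of them, $C$, violates (R3), and let $g=(s,C)$. The factor from family $g$ is

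$$
\int\prod_{v\in C}\big(1+c^g_v\nu^g_v\big)\prod_{v\in F_g\setminus C}\big(1+\tfrac12\nu^g_v\big). \tag{5}
$$

For $v\in F_g\setminus C$, the displayed term comes from $b_v$ if $v\notin\Delta_s$, and from $q_{s,v}$ otherwise.

Expand (5) over the subsets $L\subseteq F_g$ of nodes that contribute $\nu^g_v$. If $L$ is neither empty nor all of $F_g$, connectedness gives a link with exactly one end in $L$. Its sign is unrecorded and occurs once, so the term vanishes. If $L=F_g$, every sign occurs twice. By (4), expression (5) thus equals

$$
1+2^{-|F_g\setminus C|}\prod_{v\in C}c^g_v=0 .
$$

Only unions of readable blocks remain. The blocks of one study are disjoint, so $\alpha^S$ is then a product of monomials $\alpha^C$ with $C$ readable in $s$. This proves assertion 2.

**Step 4: the effect.** Let $a$ set all coordinates of all treatments to $+1$. By (1),

$$
\mathbb E\{\sigma(Y^a)\}=\sum_{S\subseteq D}\alpha^S\int\sigma\prod_{v\in S}k_v\prod_{v\in D}b_v ,
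$$

where the integral is now over all coordinates of the variables in $D$. It again factorizes over the families.

The factor from the main family is $\int\sigma\prod_{v\in S}\mu_v$. It vanishes unless $Y\subseteq S$ and no edge between nodes of $D$ has exactly one end in $S$. Every node of $D$ has a path to $Y$ within $D$, so this forces $S=D$. In that case the factor equals one.

For $S=D$ and $g=(s,C)$, the factor from family $g$ is

$$
\int\prod_{v\in C}\big(1+c^g_v\nu^g_v\big)\prod_{v\in(F_g\setminus C)\cap D}\big(1+\tfrac12\nu^g_v\big). \tag{6}
$$

Expand it over the subsets $L\subseteq F_g\cap D$. We show that, for each nonempty $L$, some edge carrying a sign of family $g$ has its tail in $D$ and exactly one end in $L$. The corresponding term then vanishes.

- If $L\cap C=\emptyset$, take the last node of $L$ in a topological order. It belongs to $F_g\setminus C$, so it has an outgoing edge of $\mathcal G_s$ inside $F_g$. This edge carries a sign, and its head is not in $L$.
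- If $L$ contains some but not all of $C$, take a link inside $C$ with exactly one end in $L$. It exists because $C$ is connected, and it belongs to $\mathcal G_s$ by (R1).
- If $C\subseteq L$, take a link of $\mathcal G_s$ between $C$ and $F_g\setminus C$. It exists because $F_g$ is connected. By (P1), its tail is in $C$ and its head is outside $D$. In particular, its head is not in $L$.

Thus (6) equals one for every $g$, and $\mathbb E\{\sigma(Y^a)\}=\alpha^D$. ∎

### Proof of Theorem 4.3

Statement 1 implies statement 2 by Lemma 4.1. Statement 2 implies statement 3, as noted after Definition 1.

Assume statement 3, and take the models of Lemma 4.2. Let $z(\alpha)$ be the vector of monomials $\alpha^C$, indexed by the readable blocks. The tables equal $\Pi\{z(\alpha)\}$ for a polynomial map $\Pi$. The tables $\Pi(0)$ are attainable, since they come from the positive model with $\alpha=0$.

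The quantity $\mathbb E\{\sigma(Y^a)\}$ is linear in the effect. There is consequently a function $\Psi$, infinitely differentiable near $0$, such that

$$
\Psi\{z(\alpha)\}=\alpha^D\qquad\text{for all small }\alpha .
$$

Let $\Psi_0$ be the Taylor polynomial of $\Psi$ of degree $|D|$ at $0$. Blocks are nonempty, so $\|z(\alpha)\|=O(\|\alpha\|)$ and

$$
\Psi_0\{z(\alpha)\}=\alpha^D+O\big(\|\alpha\|^{|D|+1}\big).
$$

The left side is a polynomial in $\alpha$, and its coefficient on $\alpha^D$ must be one. Some product $\alpha^{C_1}\cdots\alpha^{C_m}$ over readable blocks therefore equals $\alpha^D$. Every exponent in $\alpha^D$ is one, so these blocks partition $D$. ∎

### Proof of Theorem 4.4

Sufficiency is Lemma 4.1. For necessity we use the following observation, which holds for every design.

> $(*)$ If some $\gamma\in\mathbb R^D$ sums to zero over every readable block but not over $D$, then the effect is not identifiable.

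Indeed, in Lemma 4.2 compare $\alpha_v=\eta$ with $\alpha_v=\eta\,2^{\gamma_v}$, for a small $\eta>0$. The two models have the same values of $\alpha^C$ for all readable $C$, and hence the same tables. Their values of $\alpha^D$ differ.

*Nested designs.* Let $C$ and $C'$ be intersecting blocks, readable in $s$ and $s'$ respectively. If $s=s'$, then $C=C'$. Otherwise, suppose that $s$ precedes $s'$. By (P2), each member of $C$ that is unrecorded in $s$ is an ancestor of $W_s$ in $\mathcal G_s$. It is therefore also unrecorded in $s'$. The links that connect $C$ are thus links of $s'$, and $C\subseteq C'$.

It follows that distinct maximal readable blocks are disjoint. If they cover $D$, they partition it. If a node lies in no readable block, apply $(*)$ with $\gamma$ the indicator of that node. Both alternatives can be recognized in polynomial time by Lemma 4.1.

*Two studies.* A design with at most one study is nested, so suppose that there are exactly two. Form a bipartite multigraph whose two sides are the blocks of the two studies. Each $v\in D$ gives one edge, joining the two blocks that contain it.

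Suppose that every connected component has a side consisting entirely of readable blocks. Choosing such a side in each component gives a partition of $D$.

Otherwise, some component contains an unreadable block on each side. Join these two blocks by a simple path, which has an odd number of edges. Let $\gamma$ take the values $+1,-1,\dots,+1$ on the successive edges of the path, and zero elsewhere. Its sum is zero at every vertex except the two unreadable endpoints, and its sum over $D$ is one. By $(*)$, the effect is not identifiable. Examining the components takes polynomial time. ∎

### Proof of Proposition 4.5

By Theorem 4.3 and Lemma 4.1, a partition into readable blocks is a certificate that can be checked in polynomial time. For hardness, we reduce from exact cover by 3-sets, which is NP-complete [18]. In that problem one is given triples $S_1,\dots,S_m\subseteq\{1,\dots,n\}$, with $m\ge2$, and asked whether some of them partition $\{1,\dots,n\}$.

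Take nodes $A$, $Y$, $v_1,\dots,v_n$ and $u_1,\dots,u_m$. Draw $A\to v_i\to Y$ for all $i$, and $u_j\to v_i$ whenever $i\in S_j$. Then $D$ consists of all nodes except $A$. All the studies below are observational.

Study $0$ records $v_1,\dots,v_n$ and $Y$. Its block $\{Y\}$ is readable. Each of its other blocks has the unrecorded treatment $A$ as a parent, and so violates (R2).

For $1\le j\le m$, study $j$ records $A$, the $v_i$ with $i\in S_j$, and the $u_k$ with $k\ne j$. Its blocks are $\{u_j\}\cup\{v_i:i\in S_j\}$, the singletons $\{u_k\}$ with $k\ne j$, and one block containing $Y$. The last violates (R2). The others are readable, since they satisfy (R1) and (R2) and no link joins them to any other node.

A partition of $D$ must therefore cover the $v_i$ by disjoint triples. Conversely, an exact cover extends to a partition by adding $\{Y\}$ and the singletons $\{u_k\}$ of the unused triples. ∎

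### Proof of Theorem 4.6

If one cohort is contained in another, its table is a marginal of the other's table. Enlarging cohorts thus preserves identifiability. In particular, $\ell$ is nondecreasing.

*Necessity.* Suppose that $\ell(r)\le r$ and that no cohort of the collection contains $[\ell(r),r]$. Each cohort is then contained in $[0,r-1]$ or in $[\ell(r)+1,K]$. By the definition of $\ell(r)$, these two cohorts do not identify the effect. Neither does the collection.

*Sufficiency.* It is enough to treat the design $\mathcal L$ formed by the cohorts $[\ell(r),r]$ with $\ell(r)\le r$. This design is nested, so we need only show that every node of $D$ belongs to one of its readable blocks.

For $v\in D\cap O$ with visit $r$, let $C(v)$ be the block of the cohort $[\ell(r),K]$ that contains $v$. The pair $[0,r-1]$, $[\ell(r),K]$ identifies the effect. By Theorem 4.4, $v$ belongs to a readable block of one of these two cohorts. By (P2) it cannot be the first, because $v$ is not an ancestor of a variable with an earlier visit. Hence $C(v)$ is readable in $[\ell(r),K]$.

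We prove by downward induction on $r$ that $C(v)$ is contained in a readable block of $\mathcal L$.

Suppose first that $C(v)$ contains some $v'\in O$ with visit $r'>r$. Since $\ell(r')\ge\ell(r)$, every link of $[\ell(r),K]$ is a link of $[\ell(r'),K]$. Thus $C(v)\subseteq C(v')$, and the induction hypothesis applies to $v'$.

Otherwise, all measurable members of $C(v)$ have visits at most $r$. By (P2), $C(v)$ has a recorded member, so $\ell(r)\le r$. Also by (P2), all measurable ancestors of $C(v)$ have visits at most $r$. The cohorts $[\ell(r),K]$ and $[\ell(r),r]$ therefore record the same ancestors of $C(v)$. Whether a set is a readable block depends only on which of its ancestors are recorded. Hence $C(v)$ is a readable block of $[\ell(r),r]$, which completes the induction.

It remains to consider $D\setminus O$. Since $[0,K]$ identifies the effect, Theorem 4.4 and (R2) give $Y\subseteq O$. Each node of $D\setminus O$ thus has a directed path within $D$ to a node of $D\cap O$, along which every earlier node is unmeasurable. The edges of this path are links in every cohort, so its two ends always lie in the same block. Every node of $D$ therefore belongs to a readable block of $\mathcal L$. ∎
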